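# Minimax testing of uniformity for small type I errors: where the white noise answer fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** From $N$ independent points on the $d$-dimensional torus we test uniformity at a level $\alpha_N\to0$, against densities of Sobolev smoothness $\sigma$ that are separated from the null in $L_2$. In the white noise model, Ingster and Suslina found how the detection boundary depends on the level. We ask how small the level can be before their answer ceases to hold for a sample.

We determine the boundary, with its exact constant, for all $\sigma>0$, all $d$ and all levels with $\log\alpha_N^{-1}=o(N)$. The white noise formula holds at all these levels if and only if $\sigma>d/2$. For $\sigma<d/2$ it holds up to a sharp threshold
$$\log\alpha_N^{-1}\sim {\rm const}\cdot N^{4\sigma/(6\sigma+d)}(\log N)^{(8\sigma+2d)/(6\sigma+d)}.$$
At the threshold the least favourable alternative abruptly acquires a spike. Far beyond it the rate of testing changes, and the exact constant is given by the best constant in Nash's inequality.

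## 1 Introduction

### 1.1 Model

Let $X_1,\dots,X_N$ be i.i.d. with density $1+g$ on $\mathbb R^d/\mathbb Z^d$. We test $H_0:g=0$ against $H_1:g\in\mathcal G$. The minimax type II error probability at level $\alpha$ is
$$\beta_N(\mathcal G,\alpha)=\inf_{\psi:\,E_0\psi\le\alpha}\ \sup_{g\in\mathcal G}E_g(1-\psi),$$
where tests may be randomized. Unless otherwise stated, limits are taken as $N\to\infty$.

### 1.2 Alternatives and the question

Fix $\sigma>0$ and $H>0$, and put $q(\xi)=|2\pi\xi|^{2\sigma}$. We write $\|\cdot\|$ for the $L_2$-norm. The Sobolev seminorm is given by $\|g\|_\sigma^2=\sum_{\xi\in\mathbb Z^d}q(\xi)|\hat g(\xi)|^2$ on the torus and by $\|\phi\|_\sigma^2=\int q|\hat\phi|^2$ on $\mathbb R^d$. For $r=r_N\to0$ the alternative is
$$\mathcal G_N=\Big\{g\ge-1:\ \int g=0,\ \|g\|\ge r,\ \|g\|_\sigma\le H\Big\}.$$

Ingster and Suslina [13] solved the corresponding problem for $\alpha\to0$ in white noise. They related their solution to the intermediate efficiency of tests of uniformity, through the usual identification of the noise level with $N^{-1/2}$. At small levels this identification needs proof. Even when two experiments are asymptotically equivalent, closeness in total variation does not transfer exponentially small probabilities. We therefore ask:

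*Down to which level does the white noise boundary hold for a sample, and what replaces it afterwards?*

### 1.3 Structure of the paper

Section 2 reviews earlier work, and Section 3 states the results. The boundary is the value of an extreme problem, which is studied in Section 4. The main theorem is proved in Section 5.

## 2 Previous results

### 2.1 Fixed level

For fixed $\alpha$, both models have the rate of testing $N^{-2\sigma/(4\sigma+d)}$; see Ingster [12] for the basic theory. Ermakov found the exact constant in white noise [6] and, under additional conditions, for densities [7].

### 2.2 Small levels in white noise

Put
$$\kappa=\frac d{2\sigma},\qquad m=(H/r)^{2\kappa},\qquad t=\frac{Nr^2}{m},\qquad k(z)=\frac{z-\log(1+z)}2 .$$
Up to constants, $m$ is the number of relevant frequencies and $t$ is the signal-to-noise ratio per frequency. With $f$ ranging over $L_1(\mathbb R^d)$, let
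$$K_t(a,b)=\inf\Big\{t^{-1}\!\int k(tf):\ f\ge0,\ \int f\ge a,\ \int qf\le b\Big\},\qquad L^{\rm wn}_N=Nr^2K_t(1,1).\tag{2.1}$$
This is the Kullback–Leibler extreme problem (3.4), (3.5) of [13], with sums replaced by integrals. For $d=1$, Theorems 3.1–3.3 of [13] place the white noise boundary at $\log\alpha^{-1}\sim L_N^{\rm wn}$, apart from a part of the zone $t\asymp1$ when $\sigma<1/2$. As $t\to\infty$, $L_N^{\rm wn}$ is equivalent to the classical value $Nr^2/2$. Ermakov [8] also treats small type II errors in white noise.

### 2.3 Small levels for samples

The theory of intermediate efficiency [14, 11] concerns prescribed sequences of alternatives. Inglot [10] considers alternatives outside $L_2$ in that setting.

The closest minimax results use $L_1$-separation. For discrete distributions, rates are given in [5], and exact constants in several zones by Huang and Meyn [9] and by Gupta and Price [16]. For bounded Hölder densities, Kim [15] finds the rates at all levels up to constants. They coincide with the Gaussian rates.

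Two earlier ideas are used below. Gupta and Price [16] replace the chi-square statistic by a more slowly growing one on overloaded cells. Chatterjee and Harel [3] show that an excess of close pairs in a Poisson process is produced by a single cluster. We know of no earlier result giving the minimax boundary for $\mathcal G_N$ at all small levels, the threshold described below, or its connection with Nash's inequality.

## 3 Main results

### 3.1 Sharp distinguishability conditions

Put
$$A=r\sqrt m=H^\kappa r^{1-\kappa},\qquad h(x)=(1+x)\log(1+x)-x .$$
A single bump that exhausts both constraints in $\mathcal G_N$ has height of order $A$. With $\phi$ ranging over $L_2(\mathbb R^d)$, let
$$J_A(a,b)=\inf\Big\{A^{-2}\!\int h(A\phi):\ A\phi\ge-1,\ \|\phi\|^2\ge a,\ \|\phi\|^2_\sigma\le b\Big\}.\tag{3.1}$$
Both $K_t$ and $J_A$ vanish for $a\le0$, and $\inf\emptyset=\infty$. Define
$$\omega=\inf_{0\le a,b\le1}\big\{K_t(1-a,1-b)+J_A(a,b)\big\},\qquad L_N=Nr^2\omega .\tag{3.2}$$
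Thus energy and smoothness are shared between a random field with spectral density $f$ and a deterministic bump $\phi$. Clearly $L_N\le L_N^{\rm wn}$.

**Theorem 3.1.** *Let $r\to0$ and $rN^{2\sigma/(4\sigma+d)}\to\infty$. Then $L_N\to\infty$, and the following hold.*

*(1) Lower bounds. If $\liminf(\log\alpha_N^{-1})/L_N>1$, then $\beta_N(\mathcal G_N,\alpha_N)\to1$.*

*(2) Upper bounds. If $\limsup(\log\alpha_N^{-1})/L_N<1$, then $\beta_N(\mathcal G_N,\alpha_N)\to0$.*

The proof is in Section 5. The tests used there depend on $\sigma,H,r$; we do not consider adaptation.

### 3.2 The case $\sigma\ge d/2$

**Corollary 3.1.** *(1) If $\sigma>d/2$, then $L_N\sim L_N^{\rm wn}$.*

*(2) Let $\sigma=d/2$. There is $t_*>0$ such that $L_N=L_N^{\rm wn}$ for $t\le t_*$. If $t\to\infty$, then $L_N/L_N^{\rm wn}\to2J_H(1,1)\in(0,1)$.*

So for $\sigma=d/2$ the white noise rates hold at all levels, but the white noise constant fails when $\log\alpha_N^{-1}\gg\sqrt N$.

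### 3.3 The case $\sigma<d/2$

Here $\kappa>1$ and $A\to\infty$. Let $\Omega_d$ be the volume of the unit ball, and put
$$c_0=\frac{(2\pi)^d(\kappa+1)}{2\Omega_d(\kappa+2)}\Big(\frac\kappa{\kappa+2}\Big)^{\kappa}.$$
Let $c_1$ be the best constant in Nash's inequality [17] of order $\sigma$ for nonnegative functions on $\mathbb R^d$:
$$c_1\|\phi\|^{1+\kappa}\le\|\phi\|_{L_1}\|\phi\|_\sigma^\kappa,\qquad\phi\ge0.\tag{3.3}$$
It is positive, by scaling and the bound $\|\phi\|^2\le{\rm vol}\{q\le2\}\|\phi\|_{L_1}^2+\|\phi\|_\sigma^2/2$. Set
$$G=c_0N^2H^{-2\kappa}r^{4+2\kappa},\qquad S=c_1(\kappa-1)NH^{-\kappa}r^{1+\kappa}\log r^{-1},$$
$$\Theta(x)=\inf_{0\le a,b\le1}\Big\{\frac{(1-a)^{2+\kappa}}{(1-b)^\kappa}+x\,\frac{a^{(1+\kappa)/2}}{b^{\kappa/2}}\Big\}\qquad(0/0=0).\tag{3.4}$$

**Corollary 3.2.** *Let $\sigma<d/2$. Then $L_N\sim G\,\Theta(S/G)$. One has $\Theta(x)\sim x$ as $x\to0$, and there is $x_*\in(1,e(2+\kappa)]$ such that $\Theta(x)=1$ if and only if $x\ge x_*$. Every pair $(a,b)$ that gives a value below $1$ in (3.4) satisfies $\sqrt a\ge x/(e(2+\kappa))$.*

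The last assertion means that the transition is discontinuous. For $x>x_*$ the optimal bump is absent. For $x$ just below $x_*$ it already carries a fixed positive share of the energy.

We now restate this in terms of the level. Let $\Lambda=\log\alpha_N^{-1}$. Call $r_N^*$ a *sharp rate* if $\beta_N\to1$ whenever $\limsup r/r_N^*<1$, and $\beta_N\to0$ whenever $\liminf r/r_N^*>1$. Put
$$r_G=\Big(\frac{H^{2\kappa}\Lambda}{c_0N^2}\Big)^{\sigma/(4\sigma+d)},\qquad
r_S=\Big(\frac{d+2\sigma}{d-2\sigma}\cdot\frac{H^\kappa\Lambda}{c_1N\log(N/\Lambda)}\Big)^{2\sigma/(2\sigma+d)} .$$
Let $\Lambda_N^*$ be the value of $G$ at
$$\bar r=\Big(\frac{c_1(\kappa-1)H^\kappa\log N}{c_0x_*(3+\kappa)N}\Big)^{1/(3+\kappa)},\quad\text{so that}\quad\Lambda_N^*\asymp N^{\frac{4\sigma}{6\sigma+d}}(\log N)^{\frac{8\sigma+2d}{6\sigma+d}} .$$

**Corollary 3.3.** *Let $\sigma<d/2$, $\Lambda\to\infty$ and $\Lambda=o(N)$. Then a sharp rate exists, and $r_N^*\asymp\max(r_G,r_S)$. Moreover:*

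*(1) $r^*_N\sim r_G$ if and only if $\limsup\Lambda/\Lambda_N^*\le1$;*

*(2) $r_N^*\sim r_S$ if $\Lambda/\Lambda_N^*\to\infty$.*

In white noise, $r_G$ remains sharp as long as $\Lambda=o(N^{d/(2\sigma+d)})$, a polynomially larger range, and it then gives way to the classical rate $\sqrt{2\Lambda/N}$. For a sample the classical rate never occurs, because $r_S\gg\sqrt{\Lambda/N}$.

**Example 3.1.** Let $\sigma=1$ and $d\ge3$. Carlen and Loss [2] proved that the best constant in $\|\phi\|^{2+4/d}\le C_d\|\nabla\phi\|^2\|\phi\|_{L_1}^{4/d}$ is
$$C_d=\frac{2(1+d/2)^{1+2/d}}{d\,j_{d/2}^2\,\Omega_d^{2/d}},$$
where $j_{d/2}$ is the first positive zero of the Bessel function of order $d/2$. It is attained by a nonnegative, compactly supported radial function. Hence $c_1=C_d^{-d/4}$, and $r_S$ is fully explicit.

The corollaries are proved in Section 4.3.

## 4 Properties of the extreme problem

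We call $t^{-1}\int k(tf)$ and $A^{-2}\int h(A\phi)$ the *costs* of $f$ and $\phi$. The functions $k$ and $h$ are convex and nonnegative, and $k(z)/z^2$ and $h(x)/x^2$ decrease. Also $k'\le1/2$, $k(z)\le z^2/4$, and
$$\frac{x^2}{2+|x|}\le h(x)\le\frac{x^2}2+\frac{|x|^3}2\mathbf 1_{x<0},\qquad(1+x)\log^2(1+x)\le Ch(x)\log(2+|x|).\tag{4.1}$$

A *mollifier* $\varrho$ is a smooth, even, compactly supported probability density. Convolution with $\varrho$ preserves the constraint $A\phi\ge-1$ and does not increase the cost. The same is true of multiplication by a function with values in $[0,1]$. For any $\varepsilon>0$, a sufficiently concentrated mollifier satisfies
$$0\le1-\hat\varrho^{\,2}\le\varepsilon(1+q).\tag{4.2}$$
Constants $C$ that multiply $\varepsilon$ depend only on $\sigma$ and $d$.

### 4.1 Scaling and limits

**Lemma 4.1.** *If $c\ge1$ and $0<y\le c^d$, then $K_t(ya,yc^{-2\sigma}b)\le c^{3d}K_t(a,b)$, and likewise for $J_A$. Consequently, for small $\varepsilon$,*
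$$K_t(a_1,b_1)+J_A(a_2,b_2)\ge(1-C\varepsilon)\omega\quad\text{if}\quad a_1+a_2\ge1-\varepsilon,\ \ b_1+b_2\le1+\varepsilon.\tag{4.3}$$

*Proof.* Replace $f$ by $yc^df(c\,\cdot)$ and $\phi$ by $(yc^{-d})^{1/2}\phi(\cdot/c)$. The two constrained quantities are multiplied by $y$ and $yc^{-2\sigma}$. The cost of $f$ grows by a factor of at most $c^{3d}$, and that of $\phi$ by at most $c^d$. For (4.3), take $y=(1-\varepsilon)^{-1}$ and $c=1+C\varepsilon$. □

**Proposition 4.1.** *Fix $a,b>0$.*

*(1) $K_t(a,b)\sim c_0t\,a^{2+\kappa}b^{-\kappa}$ as $t\to0$, and $K_t(a,b)\to a/2$ as $t\to\infty$. For all $t$, $K_t(a,b)>0$ and $K_t(1,1)\le c_0t$.*

*(2) If $\kappa<1$, then $J_A(a,b)\to a/2$ as $A\to0$.*

*(3) If $\kappa=1$, then $a/(2+CH\sqrt b)\le J_H(a,b)<a/2$.*

*(4) $J_A(a,b)\sim c_1a^{(1+\kappa)/2}b^{-\kappa/2}A^{-1}\log A$ as $A\to\infty$.*

*Proof.* (1) The conjugate function $k^*(y)=\sup_{z\ge0}(yz-k(z))$ equals $-y-\frac12\log(1-2y)$ on $[0,1/2)$ and is infinite for $y\ge1/2$. It satisfies $k^*(y)\ge y^2$ and $k^*(y)\sim y^2$ as $y\to0$. For $w=(\mu-\nu q)_+$ with $\mu,\nu\ge0$,
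$$K_t(a,b)\ge\mu a-\nu b-t^{-1}\!\int k^*(w).\tag{4.4}$$
Let $f_0=c\,(s-q)_+$, where $s=(1+2/\kappa)b/a$ and $c$ is chosen so that $\int f_0=a$. Integration gives $\int qf_0=b$ and $\frac14\int f_0^2=c_0a^{2+\kappa}b^{-\kappa}$. Using $f_0$ in (2.1) and $w=tf_0/2$ in (4.4), we obtain the first limit and the bound on $K_t(1,1)$. Taking for $w$ a small multiple of $f_0$ gives positivity. For the second limit, use $K_t\le a/2$ and (4.4) with $\mu=1/2-\varepsilon$, $\nu=\varepsilon$.

In (2)–(4) we may restrict (3.1) to $\|\phi\|^2=a$.

(2) By the Sobolev embedding, these $\phi$ are uniformly bounded. Hence $h(A\phi)=(1+o(1))A^2\phi^2/2$ uniformly.

(3) The Gagliardo–Nirenberg inequality gives $\int|\phi|^3\le C\|\phi\|^2\|\phi\|_{\sigma}$. By (4.1) and the Cauchy–Schwarz inequality, the cost is at least $a^2/(2a+H\int|\phi|^3)$. Any admissible $\phi\ge0$ has cost below $a/2$.

(4) For fixed $0\le\phi\in C_c^\infty$ one has $\int h(A\phi)\sim A\log A\int\phi$. To get the upper bound, mollify, cut off and rescale a near-extremal function in (3.3).

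For the lower bound we may assume $\int h(A\phi)\le CA\log A$. Fix $\eta>0$ and put $\phi_1=\phi\mathbf 1_{\phi>\eta}$. Since $h(x)/x^2$ decreases, and $h(x)/x$ increases for $x>0$, for large $A$ we have
$$\|\phi-\phi_1\|^2\le\frac{\eta^2\int h(A\phi)}{h(A\eta)}\le2C\eta,\qquad \|\phi_1\|_{L_1}\le\frac{\eta\int h(A\phi)}{h(A\eta)}\sim\frac{\int h(A\phi)}{A\log A}.$$
With $\varrho$ as in (4.2), it follows that
$$\|\varrho*\phi_1\|\ge\sqrt{a-\varepsilon(a+b)}-\sqrt{2C\eta},\qquad\|\varrho*\phi_1\|_\sigma\le\sqrt b+C_\varrho\sqrt\eta .$$
Apply (3.3) to $\varrho*\phi_1$. Then let $A\to\infty$, $\eta\to0$ and $\varepsilon\to0$, in this order. □

In (3.2), one of $a$ and $1-a$ is at least $1/2$. Therefore
$$\omega\asymp\min\{t,\,1,\,A^{-1}\log(2+A)\}.$$
The assumption of Theorem 3.1 says that $mt^2\to\infty$. Since $Nr^2=mt$ and $mt/A=\sqrt{mt^2}/r$, under this assumption
$$L_N\to\infty,\qquad mt/A\to\infty,\qquad m\omega^2\le c_0L_N,\qquad\log\omega^{-1}=O(\log r^{-1}).\tag{4.5}$$

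### 4.2 Near-extreme pairs and multipliers

**Proposition 4.2.** *Let $t\to t_0\in[0,\infty]$ and $\varepsilon>0$. There are an even, continuous, compactly supported $f\ge0$ and a function $\phi\in C_c^\infty$, both independent of $N$, with*
$$\int f+\|\phi\|^2>1,\qquad\int qf+\|\phi\|_\sigma^2<1,\tag{4.6}$$
*such that, along a subsequence, $A\phi\ge-1$ and the sum of their costs is at most $(1+C\varepsilon)\omega$. If $t_0=\infty$, one can take $f=0$.*

*Proof.* For each $N$ choose $(a,b)$ attaining (3.2) within a factor $1+\varepsilon$. Round $1-a$ and $a$ down, and $1-b$ and $b$ strictly up, to multiples of $\varepsilon$. Along a subsequence the resulting numbers $a_1,a_2,b_1,b_2$ are constant. If $a_i=0$, use the zero function for that part.

Otherwise we choose fixed functions that satisfy the constraints up to $\varepsilon$, and whose costs are eventually at most $(1+\varepsilon)K_t(a_1,b_1)$ and $(1+\varepsilon)J_A(a_2,b_2)$. For $t\to0$, $A\to0$ and $A\to\infty$, the preceding proof supplies them. For $A=H$, mollify and cut off a near-minimizer. For $0<t_0<\infty$, symmetrize, cut off and mollify a near-minimizer at $t_0$, and use $k(z)\le k(cz)\le c^2k(z)$ for $c\ge1$.

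For $t_0=\infty$, take $f=0$. In its place add to $\phi$ a wide smooth bump $\phi'\ge0$ of disjoint support, with $\|\phi'\|^2=a_1$ and $\|\phi'\|_\sigma\le\varepsilon$. Its cost is at most $a_1/2=\lim K_t(a_1,b_1)$.

Now (4.6) holds up to $C\varepsilon$. The dilation of Lemma 4.1 removes this error and multiplies the cost by at most $1+C\varepsilon$. □

**Lemma 4.2.** *Fix a small $\varepsilon>0$. For each $N$ there is a set $\mathcal W$ of at most $C_\varepsilon$ even functions $w$, satisfying*
$$0\le w\le\min\{C_\varepsilon\omega,\ (1-\varepsilon)/2\},\tag{4.7}$$
*with the following property. If $f\ge0$, $a_1=\int f\le1$ and $b_1=\int qf\le2$, then some $w\in\mathcal W$ satisfies*
$$\gamma:=\int wf-t^{-1}\!\int k^*(w)\ \ge\ (1-\varepsilon)\min\{K_t(a_1-\varepsilon,b_1+\varepsilon),\omega\},\tag{4.8}$$
*and either $w=0$ or $\gamma\ge c_\varepsilon\omega$.*

*Proof.* Let $(a,b)\in(0,1]\times(0,3]$ have coordinates in $\varepsilon\mathbb Z$. The function $K_t$ is finite and convex on $\mathbb R\times(0,\infty)$, and monotone in each variable. So it has a subgradient $(\mu,-\nu)$ at $(a,b)$ with $\mu,\nu\ge0$. For every bounded, compactly supported $f\ge0$ this gives
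$$\int\big[(\mu-\nu q)f-t^{-1}k(tf)\big]\le\mu a-\nu b-K_t(a,b).$$
The supremum of the left side over such $f$ is $t^{-1}\int k^*(w_0)$, where $w_0=(\mu-\nu q)_+$. In particular $\mu\le1/2$. By Lemma 4.1,
$$\mu a\le K_t(2a,b)\le CK_t(a,b),\qquad K_t(a,b)\ge c_\varepsilon K_t(1,1)\ge c_\varepsilon\omega .$$

Put $w=(1-\varepsilon)\min\{1,\omega/K_t(a,b)\}\,w_0$. Then (4.7) holds. By convexity of $k^*$, we have $\gamma\ge(1-\varepsilon)\min\{K_t(a,b),\omega\}$ whenever $\int f\ge a$ and $\int qf\le b$.

Let $\mathcal W$ consist of these functions and $0$. Given $f$, round $a_1$ down and $b_1$ strictly up to the grid. If $a_1<\varepsilon$, use $w=0$. □

### 4.3 Proofs of the corollaries

We may pass to subsequences along which $t$ and $S/G$ converge in $[0,\infty]$. Let $f,\phi$ be as in Proposition 4.2.

*Proof of Corollary 3.1.* (1) Here $A\to0$, so the cost of $\phi$ is $(1+o(1))\|\phi\|^2/2$. The function $f+|\hat\phi|^2$ is admissible for $K_t(1,1)$, and $k'\le1/2$. Hence $\omega\le K_t(1,1)\le(1+C\varepsilon+o(1))\omega$.

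(2) Lemma 4.1 and Proposition 4.1 give $K_t(1-a,1)\ge K_t(1,1)-Cat$ and $J_H(a,1)\ge ca$ for $0\le a\le1$. So $\omega=K_t(1,1)$ for small $t$. If $t\to\infty$, then $f=0$, and hence $\omega\to J_H(1,1)$, while $K_t(1,1)\to1/2$. □

*Proof of Corollary 3.2.* The function $\Theta$ is nondecreasing and concave. For every $\varepsilon\in(0,1)$,
$$\min\{\varepsilon^{2+\kappa},\,x(1-\varepsilon)^{(1+\kappa)/2}\}\le\Theta(x)\le\min\{1,x\},$$
so $\Theta(x)\sim x$ as $x\to0$. By definition, $\Theta(x)=1$ exactly when
$$x\ge x_*:=\sup_{0<a,b\le1}\frac{1-(1-a)^{2+\kappa}(1-b)^{-\kappa}}{a^{(1+\kappa)/2}b^{-\kappa/2}} .$$
The choice $a=b=2/3$ shows that $x_*>1$. By convexity the numerator is at most $(2+\kappa)a-\kappa b$, which is positive only if $b/a<1+2/\kappa$. Hence the ratio is at most $e(2+\kappa)\sqrt a$. This proves the assertions about $\Theta$.

Note that $G=c_0tNr^2$ and $S\sim c_1Nr^2A^{-1}\log A$. Since $\omega\to0$, the case $f\neq0$ can occur only if $t\to0$. Apply Proposition 4.1 with the fixed arguments $(\int f,\int qf)$ and $(\|\phi\|^2,\|\phi\|_\sigma^2)$. By (4.6) this gives
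$$(1+C\varepsilon)L_N\ge(1+o(1))\,G\,\Theta(S/G).$$
For the reverse inequality, insert a fixed pair into (3.2). Use $(0,0)$ if $S/G\to\infty$ and $(1,1)$ if $S/G\to0$. Otherwise $t\to0$, and we use a near-minimizer in (3.4) at $x=\lim S/G$. □

*Proof of Corollary 3.3.* Multiplying $r$ by a constant $c>1$ multiplies $G$ and $S$, and hence $G\,\Theta(S/G)$, by at least $c^{1+\kappa}+o(1)$. By Theorem 3.1 and the monotonicity of $\beta_N$ in $r$, a solution $r\to0$ of $G\,\Theta(S/G)\sim\Lambda$ is therefore a sharp rate. Such a solution exists by continuity.

We have $G\,\Theta(S/G)\asymp\min(G,S)$, with $G=\Lambda$ at $r_G$ and $S\sim\Lambda$ at $r_S$. This gives the order of $r_N^*$. The ratio $S/G$ is a constant multiple of $N^{-1}r^{-3-\kappa}\log r^{-1}$, and it tends to $x_*$ at $\bar r$. So $\Theta(S/G)\to1$ at $r_G$ exactly when $\limsup r_G/\bar r\le1$, which is (1). If $\Lambda/\Lambda_N^*\to\infty$, then $r_S/\bar r\to\infty$, so $S/G\to0$ at $r_S$. This gives (2). □

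## 5 Proof of Theorem 3.1

### 5.1 Reductions

Write $L=L_N$ and fix a small $\varepsilon>0$. From now on, $O(\cdot)$ and $o(\cdot)$ may depend on $\varepsilon$. It suffices to prove each limit along some subsequence of an arbitrary subsequence.

For a Poisson process of intensity $N(1+g)$ we prove two statements.

**(P1)** There is a prior $\pi$ on functions $g\ge-1$ under which $\bar g=\int g\to0$ in probability and, with probability tending to one, $(g-\bar g)/(1+\bar g)\in\mathcal G_N$. The mixture $P_\pi$ satisfies
$$P_\pi\big(\log(dP_\pi/dP_0)\le(1+C\varepsilon)L\big)\to1.$$

**(P2)** There is a statistic $\mathcal L\ge0$ with $E_0\mathcal L\le1$ and
$$\inf_{g\in\mathcal G_N}P_g\big(\log\mathcal L\ge(1-C\varepsilon)L\big)\to1.$$

These imply the theorem. Indeed, replacing $N$ by $(1\pm\varepsilon)N$ leaves $m$ and $A$ unchanged, and changes $L$ by a factor between $1-C\varepsilon$ and $1+C\varepsilon$.

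For part (1), take a level-$\alpha$ test for the sample. Apply it to $N$ randomly chosen points of a process of intensity $(1+\varepsilon)N(1+g)$, and accept if there are fewer than $N$ points. The level is still at most $\alpha$, and too few points occur with probability $o(1)$. By (P1), the power under $P_\pi$ is at most $\alpha e^{(1+C\varepsilon)L}+o(1)$.

For part (2), draw $N'$ from the Poisson law with mean $(1-\varepsilon)N$. Reject if $N'\le N$ and the first $N'$ points give $\mathcal L\ge1/\alpha$. By Markov's inequality the level is at most $\alpha$, and by (P2) the power tends to one uniformly.

We now rescale. Let $\ell=m^{1/d}$ and write $g(x)=A\Phi(\ell x)$, with $\Phi$ defined on $\mathbb T_\ell=\mathbb R^d/\ell\mathbb Z^d$. The norms on $\mathbb T_\ell$ are taken with respect to Lebesgue measure and the multiplier $q$. Then
$$\|g\|=r\|\Phi\|,\qquad\|g\|_\sigma=H\|\Phi\|_\sigma .$$
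The rescaled process has intensity $n(1+A\Phi)$, where
$$n=N/m,\qquad nr^2=t,\qquad nA^2=Nr^2 .$$

Both bounds use the following form of Berezin's inequality [1].

**Lemma 5.1.** *Let $e_1,\dots,e_D$ be orthonormal in $L_2(Q)$, where $Q$ is a cube, and let $0\le\chi\le1$. Let $w\ge0$ be bounded, and let $F\ge0$ be convex with $F(0)=0$. Then*
$$\sum_iF\Big(\int w|\widehat{\chi e_i}|^2\Big)\le|Q|\int F(w).$$

*Proof.* Apply Jensen's inequality to the subprobability densities $|\widehat{\chi e_i}|^2$. By Bessel's inequality, their sum is at most $|Q|$ pointwise. □

### 5.2 Lower bounds: proof of (P1)

Let $t\to t_0$, and take $f,\phi$ from Proposition 4.2. If $f=0$, omit the random part below. Otherwise $t_0<\infty$.

**The prior.** Let $Q=(0,M)^d$ and $\chi=\chi_0(\cdot/M)$, where $\chi_0\in C_c^\infty((0,1)^d)$ takes values in $[0,1]$. The kernel $\chi(x)\hat f(x-y)\chi(y)$ defines a real, nonnegative, trace class operator. Let $f_i>0$ be its nonzero eigenvalues and $e_i\in C_c^\infty(Q)$ the corresponding real orthonormal eigenfunctions. Then
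$$f_i=\int f|\widehat{\chi e_i}|^2,\qquad\sum_if_i|\hat e_i|^2=f*|\hat\chi|^2 .$$
Hence $M^{-d}\sum f_i=\|\chi_0\|^2\int f$, and $M^{-d}\sum f_i\|e_i\|_\sigma^2\to\|\chi_0\|^2\int qf$ as $M\to\infty$.

Let $\zeta$ be standard normal conditioned on $|\zeta|\le T$. By (4.6), we can take $\|\chi_0\|$ near $1$, and then $M,D,T$ large, so that
$$\|\phi\|^2+\frac{E\zeta^2}{M^d}\sum_{i\le D}f_i>1,\qquad\|\phi\|_\sigma^2+\frac{E\zeta^2}{M^d}\sum_{i\le D}f_i\|e_i\|^2_\sigma<1.\tag{5.1}$$
Place $B\sim m/M^d$ disjoint cubes $Q+y_j$ in $\mathbb T_\ell$, away from the support of $\phi$. With independent copies $\zeta_{ji}$ of $\zeta$, put
$$\Phi=\phi+\Xi,\qquad\Xi=m^{-1/2}\sum_{j\le B}\sum_{i\le D}\sqrt{f_i}\,\zeta_{ji}\,e_i(\cdot-y_j).$$
Since $A\Xi=O(r)$ uniformly, $A\Phi\ge-1$ for large $N$.

By the law of large numbers, $\|\Phi\|^2$ tends in probability to the first expression in (5.1). Next, $\|\Xi\|_\sigma^2$ is a quadratic form in the $\zeta_{ji}$, with matrix $m^{-1}\Gamma$ of order $O(m)$. The operator norm of $\Gamma$ is bounded, because $\|\cdot\|_\sigma^2$ is dominated by a squared Sobolev norm of integer order, which is additive over disjoint supports. So $\|\Xi\|_\sigma^2$ and the centred cross term $\langle\phi,\Xi\rangle_\sigma$ have variances $O(1/m)$.

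For a fixed function in $C_c^\infty$, the seminorm on $\mathbb T_\ell$ tends to the seminorm on $\mathbb R^d$. Thus $\|\Phi\|^2_\sigma$ tends in probability to the second expression in (5.1). Finally, $\bar g=rm^{-1/2}\int\Phi=o_P(r)$. This proves the first part of (P1).

Under $P_\pi$, the log-likelihood ratio is a sum of independent terms: one from the support of $\phi$ and one from each cube.

**The bump.** This term has mean $I=n\int h(A\phi)=O(L)$. By (4.1), its variance is
$$n\int(1+A\phi)\log^2(1+A\phi)=O(I\log(2+A)).$$
If $A$ is bounded, this is $O(L)$. If $A\to\infty$ and $\phi\ne0$, then $I\asymp nA\log A$, and $nA=mt/A\to\infty$ by (4.5). In both cases the variance is $o(L^2)$.

**One cube.** Let $R$ be the likelihood ratio on a cube. Let $g_1,\dots,g_p$ be independent copies of $r\sum_i\sqrt{f_i}\zeta_ie_i$. The exponential formula for Poisson processes gives
$$E_0R^p=E\exp\sum_{\mathcal I}s_{\mathcal I},\qquad s_{\mathcal I}=n\int\prod_{l\in\mathcal I}g_l=O(tr^{|\mathcal I|-2}),$$
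where $\mathcal I$ runs over the subsets of $\{1,\dots,p\}$ with at least two elements. By sign symmetry, the $s_{\mathcal I}$ are centred and uncorrelated. Hence, for $p\le4$,
$$E_0R^p=1+\binom p2v+O(t^3+t^2r^2),\qquad v=\frac{t^2}2(E\zeta^2)^2\sum_{i\le D}f_i^2.\tag{5.2}$$
Since $x\log^2x\le(x-1)^2$, we obtain $E_\pi\log^2R\le E_0(R-1)^2=O(t^2)$. So the total variance of the cubes is $O(mt^2)=O(m\int k(tf))=O(L)$.

We claim that, if $T$ is large enough, then for large $N$
$$E_\pi\log R=E_0h(R-1)\le(1+\varepsilon)\sum_{i\le D}k(tf_i).\tag{5.3}$$
If $t_0=0$, then (5.2) gives $E_0(R-1)^2=v+o(t^2)$ and $E_0(R-1)^4=o(t^2)$. Hence $E_0|R-1|^3=o(t^2)$, and (4.1) yields $E_0h(R-1)\le v/2+o(t^2)$. This implies (5.3).

If $t_0>0$, then $n\to\infty$. Under $P_0$, the log-likelihood ratio for given $\zeta_1,\dots,\zeta_D$ equals
$$\sum_i\big(\sqrt{tf_i}\,\zeta_i\xi_i-tf_i\zeta_i^2/2\big)+o_P(1),$$
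uniformly in $|\zeta_i|\le T$. Here $\xi_i$ is $n^{-1/2}$ times the compensated Poisson integral of $e_i$, and the vector $(\xi_i)$ is asymptotically standard normal. So $R$ converges in law to the likelihood ratio $R_T$ of the corresponding Gaussian mixture. Since $E_0R^2$ is bounded, $E_0R\log R\to ER_T\log R_T$.

As $T\to\infty$, $R_T$ tends to the likelihood ratio $R_\infty$ of $\prod_i\mathcal N(0,1+t_0f_i)$, and eventually $R_T\le2R_\infty$. By dominated convergence, $ER_T\log R_T\to\sum_ik(t_0f_i)$. This proves (5.3).

By (5.3) and Lemma 5.1, the mean of the whole log-likelihood ratio is at most
$$(1+\varepsilon)\,m\!\int k(tf)+n\!\int h(A\phi)\le(1+C\varepsilon)L .$$
Its variance is $o(L^2)$. Chebyshev's inequality completes the proof of (P1). □

### 5.3 Upper bounds: localization

Divide $\mathbb T_\ell$ into equal cubic *cells* with side in $[\delta/2,\delta]$, so that the number of cells along each axis is a multiple of an integer $p$. Group the cells into cubic *blocks* of $D=p^d$ cells. Shifting by whole cells gives $D$ different partitions into blocks $Q_1,\dots,Q_B$.

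Let $\bar\Phi$ be the function obtained by averaging $\Phi$ over each cell. We regard $u_j=\bar\Phi\mathbf 1_{Q_j}$ as a function on $\mathbb R^d$. Note that $\sum_j\|u_j\|^2\le\|\Phi\|^2$.

**Lemma 5.2.** *There are $\delta$, $p$ and a mollifier $\varrho$ such that the following holds for all large $\ell$. If $\|\Phi\|=1$ and $\|\Phi\|_\sigma\le1$, then one of the $D$ partitions satisfies*
$$\sum_j\|\varrho*u_j\|^2\ge1-\varepsilon,\qquad\sum_j\|\varrho*u_j\|_\sigma^2\le1+\varepsilon .$$

*Proof.* Choose $\varrho$ by (4.2) with $\varepsilon/4$ in place of $\varepsilon$. Then $\|\varrho*\Phi\|^2\ge1-\varepsilon/2$ and $\|\varrho*\Phi\|_\sigma\le1$. Let $[u]_w$ denote the quadratic form with Fourier multiplier $w$, on $\mathbb R^d$ or on $\mathbb T_\ell$. It suffices to find a partition with
$$\Big|\sum_j[u_j]_w-[\Phi]_w\Big|\le\varepsilon/2\qquad\text{for both }w=\hat\varrho^{\,2}\text{ and }w=q\hat\varrho^{\,2}.$$

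Each of these two multipliers is continuous and vanishes at infinity. So it is uniformly within $\varepsilon/8$ of the Fourier transform of a continuous, compactly supported kernel $\varkappa$. Passing to the forms $[u]=\iint\varkappa(x-y)u(x)u(y)\,dx\,dy$ causes an error of at most $\varepsilon/4$.

Next,
$$\|\Phi-\bar\Phi\|^2\le2^d\sup_{|y|_\infty\le\delta}\|\Phi-\Phi(\cdot+y)\|^2 .$$
By Parseval's identity, this tends to zero with $\delta$, uniformly in $\Phi$ and $\ell$. Fix $\delta$ so that $|[\Phi]-[\bar\Phi]|\le\varepsilon/8$ for both kernels.

Finally, $|[\bar\Phi]-\sum_j[u_j]|$ is at most the integral of $|\varkappa(x-y)\bar\Phi(x)\bar\Phi(y)|$ over pairs lying in different blocks. A pair with $x-y\in\operatorname{supp}\varkappa$ is separated by a fraction $O(1/p)$ of the partitions. So the sum of these integrals for the two kernels has average $O(1/p)$ over the partitions. For large $p$ it is below $\varepsilon/8$ for some partition. □

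### 5.4 Upper bounds: one block

Let $\lambda\asymp n$ be the expected count of a cell under $H_0$. Under $\Phi$, the counts $Y_c$ of the cells of a block are independent Poisson variables with means $\lambda_c=\lambda+\Delta_c$. Put
$$\theta=\Delta/\sqrt\lambda,\qquad \xi_c=Y_c-\lambda_c,\qquad I=\sum_c\lambda h(\Delta_c/\lambda).$$

For $w\in\mathcal W$, let $W$ be the $D\times D$ matrix of the form $[\,\cdot\,]_w$ in the basis of normalized cell indicators. Its eigenvalues obey the bounds (4.7). For block $j$,
$$\theta_j^\top W\theta_j=Nr^2\!\int w|\hat u_j|^2,\qquad|\theta_j|^2=Nr^2\|u_j\|^2,\qquad I_j=n\!\int h(Au_j).\tag{5.4}$$
Lemma 5.1, applied to the eigenvectors of $W$, gives
$$B\operatorname{tr}k^*(W)\le m\!\int k^*(w)=Nr^2\,t^{-1}\!\int k^*(w).\tag{5.5}$$

We use two statistics on each block. The first is
$$V=(1-\varepsilon)\sum_c\lambda h(Y_c/\lambda-1)-D\log(2/\varepsilon).$$
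Chernoff's bound gives $P_0(\lambda h(Y_c/\lambda-1)>x)\le2e^{-x}$, whence $E_0e^V\le1$. The second is a modified quadratic form $U$. Given a threshold $\Delta^*$, call a block *light* if $|\Delta|\le\Delta^*$ and *heavy* otherwise. Passing to a subsequence, we assume that either $\omega\to0$ or $\liminf\omega>0$.

**Lemma 5.3.** *There are sequences $\Delta^*\to\infty$ and $0<\eta=o(\omega^2)$, and statistics $U=U_W$ with $E_0e^U\le1$ and $U_0=0$, for which the following hold uniformly.*

*(1) On light blocks,*
$$EU\ge\theta^\top W\theta-\operatorname{tr}k^*(W)-o(\omega^2+\omega|\theta|^2),\qquad\operatorname{Var}U=O(\omega^2+\omega|\theta|^2).$$

*(2) On heavy blocks, $\log\eta^{-1}=o(I)$.*

*Proof.* By (4.1), $I\ge\frac13\min\{|\Delta|^2/\lambda,|\Delta|\}$.

*Case $\omega\to0$.* Put $\tau=\sqrt{\omega/\lambda}$. Since $\omega\le c_0t=c_0nr^2$, we have $\tau=O(r)$. Set
$$\Delta^*=(\tau+\omega)^{1/4}/\tau,\qquad\eta=\omega^3 .$$
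On a heavy block, $I\ge\frac13\min\{\omega^{-1/2},\tau^{-3/4}\}$. Together with (4.5), this gives (2).

Define
$$Z=\lambda^{-1}\Big[(Y-\lambda)^\top W(Y-\lambda)-\sum_cW_{cc}Y_c\Big],\qquad U=Z-\tfrac16Z^2-\tfrac23\operatorname{tr}W^2 .$$
Write $Z=\theta^\top W\theta+Z_1+Z_2$, where
$$Z_1=2\lambda^{-1}\Delta^\top W\xi,\qquad Z_2=\lambda^{-1}\Big[\xi^\top W\xi-\sum_cW_{cc}Y_c\Big].$$
The variables $Z_1$ and $Z_2$ are centred and uncorrelated, and $EZ_2^2=2\lambda^{-2}\sum_{c,c'} W_{cc'}^2\lambda_c\lambda_{c'}$. In particular $E_0Z=0$ and $E_0Z^2=2\operatorname{tr}W^2$. Delyon's inequality [4],
$$e^{z-z^2/6}\le1+z+z^2/3,\qquad z\in\mathbb R,$$
now gives $E_0e^U\le1$. (The logarithm of the ratio of its right side to its left side has derivative $z^3/(9+9z+3z^2)$.)

On a light block put $x=\tau|\Delta|$ and $y=\omega+\tau x$. Then $x^2=\omega|\theta|^2$ and $\tau^2\lambda_c\le y$, and $x,y,\tau\to0$ uniformly. The entries of $W/\lambda$ are $O(\tau^2)$. We use the Poisson moments
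$$E\xi_c^4=\lambda_c+3\lambda_c^2,\qquad E(\xi_c^2-Y_c)^4=O(\lambda_c^2+\lambda_c^4).$$
We have $\theta^\top W\theta=O(x^2)$ and
$$EZ_1^2=O(x^2y),\qquad EZ_2^2=2\operatorname{tr}W^2+O(\tau xy),$$
$$EZ_1^4=O(x^4(\tau^2y+y^2)),\qquad EZ_2^4=O(\tau^4y^2+y^4).$$
Since $y^2\le2(\omega^2+x^2)$, it follows that
$$EZ^2=2\operatorname{tr}W^2+o(\omega^2+x^2),\qquad EZ^4=o(\omega^2+x^2).$$
As $\operatorname{tr}W^2\le\operatorname{tr}k^*(W)$ and $\operatorname{tr}W^2=O(\omega^2)$, this proves (1).

*Case $\liminf\omega>0$.* Now $\lambda\to\infty$. Put
$$Z=\lambda^{-1}(Y-\lambda)^\top W(Y-\lambda),\qquad Z'=\min(Z,T^3),\qquad U=Z'-\log E_0e^{Z'} .$$
For fixed $T$, the central limit theorem gives, uniformly in $W$,
$$\log E_0e^{Z'}\le-\tfrac12\log\det(1-2W)+o(1)=\operatorname{tr}W+\operatorname{tr}k^*(W)+o(1).$$
This remains true if $T\to\infty$ slowly enough, and we may require $T\le\sqrt\lambda$. Take $\Delta^*=T\sqrt\lambda$ and $\eta=1/T$. On heavy blocks $I\ge T^2/3$, which gives (2).

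On light blocks $|\theta|\le T$ and $\lambda_c\le2\lambda$. Hence
$$EZ=\theta^\top W\theta+\operatorname{tr}W+O(|\theta|/\sqrt\lambda),\qquad\operatorname{Var}Z=O(1+|\theta|^2).$$
Truncation does not increase the variance. It lowers the mean by at most $EZ^2/T^3=O((1+|\theta|^2)/T)$. This proves (1). □

### 5.5 Upper bounds: proof of (P2)

Let $\mathcal L$ be the average, over the $D$ partitions and over $w\in\mathcal W$, of
$$\prod_{j=1}^B\big((1-\eta)e^{U_j}+\eta e^{V_j}\big).$$
The blocks of a partition are independent, so $E_0\mathcal L\le1$.

Take any alternative $\Phi$, so that $s=\|\Phi\|\ge1$ and $\|\Phi\|_\sigma\le1$. All estimates below are uniform in $\Phi$. Choose the partition that Lemma 5.2 gives for $\Phi/s$. Let $u_j$, and the division into light and heavy blocks, be those of $\Phi$ itself. Put
$$v_j=s^{-1}\varrho*u_j,\qquad f=\sum_{\rm light}|\hat v_j|^2,$$
$$a_1=\int f,\qquad b_1=\int qf,\qquad a_2=\sum_{\rm heavy}\|v_j\|^2,\qquad b_2=\sum_{\rm heavy}\|v_j\|_\sigma^2 .$$
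Then $1-\varepsilon\le a_1+a_2\le1$ and $b_1+b_2\le1+\varepsilon$. Choose $w$ for this $f$ by Lemma 4.2. The average defining $\mathcal L$ has a bounded number of terms, and $B\eta=o(L)$ by (4.5). Therefore
$$\log\mathcal L\ge\sum_{\rm light}U_j+\sum_{\rm heavy}(V_j+\log\eta)-o(L).\tag{5.6}$$

**Light blocks.** If $w=0$, then the first sum and $\gamma$ both vanish. Otherwise $Nr^2\gamma\ge c_\varepsilon L$. By (4.5) and (5.4),
$$\sum_j(\omega^2+\omega|\theta_j|^2)=O(s^2L).$$
Also $\sum_{\rm light}|\hat u_j|^2\ge s^2f$. By Lemma 5.3(1), (5.4) and (5.5), the first sum in (5.6) has mean at least $s^2Nr^2\gamma-o(s^2L)$ and variance $O(s^2L)$. In both cases, with probability tending to one,
$$\sum_{\rm light}U_j\ge(1-\varepsilon)Nr^2\gamma .\tag{5.7}$$

**Heavy blocks.** By convexity,
$$\sum_c\lambda h(Y_c/\lambda-1)\ge I+\sum_c\xi_c\log(\lambda_c/\lambda),$$
where cells with $\lambda_c=0$ contribute zero to the last sum. That sum is centred, and by (4.1) its variance is $O(I\log(2+|\Delta|/\lambda))$.

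We claim that this variance is $o(I^2)$. If $|\Delta|\le\sqrt D\lambda$, the claim holds because $I\to\infty$. Otherwise the coordinate of $\Delta$ with the largest modulus exceeds $\lambda$ in modulus, and so it is positive. Then $I\ge c|\Delta|\log(2+|\Delta|/\lambda)$, and the claim follows from $|\Delta|>\Delta^*\to\infty$.

Since $\sum I_j^2\le(\sum I_j)^2$, Chebyshev's inequality and Lemma 5.3(2) show that, with probability tending to one,
$$\sum_{\rm heavy}(V_j+\log\eta)\ge(1-2\varepsilon)\sum_{\rm heavy}I_j .\tag{5.8}$$

By (5.4) and Jensen's inequality, $I_j\ge n\int h(Av_j)$. Translate the finitely many heavy $v_j$ far apart in $\mathbb R^d$ and add them. Their supports become disjoint, and the cross terms in $\|\cdot\|_\sigma^2$ tend to zero by the Riemann–Lebesgue lemma. The sum is therefore admissible for $J_A(a_2,b_2+\varepsilon)$, so
$$\sum_{\rm heavy}I_j\ge Nr^2J_A(a_2,b_2+\varepsilon).\tag{5.9}$$

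Combine (5.6)–(5.9) with (4.8), and then apply (4.3) with $3\varepsilon$ in place of $\varepsilon$. With probability tending to one,
$$\log\mathcal L\ge(1-2\varepsilon)Nr^2\Big[\min\{K_t(a_1-\varepsilon,b_1+\varepsilon),\omega\}+J_A(a_2,b_2+\varepsilon)\Big]-o(L)\ge(1-C\varepsilon)L .$$
This proves (P2) and completes the proof of Theorem 3.1. □
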